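\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmq}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Precise online confidence balls for averaged stochastic gradient algorithms in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an online confidence ball for the minimizer of an expected loss on a separable Hilbert space. It uses one stochastic gradient per observation and stores a fixed number of vectors. Suppose that the objective is smooth with positive curvature at its minimizer, and that the gradients and the iterates satisfy moment conditions. With $N$ observations and steps of order $k^{-\alpha}$, the coverage probability is then within $O(\sqrt r\,N^{1-2\alpha})$ of its nominal value, where $r$ is the effective rank of the gradient noise. If a lower bound on the curvature is known, one may take $\alpha=1$ and the error is $O(\sqrt r/N)$. We prove matching lower bounds for all gradient-based balls whose squared radius follows the squared error to the optimal order. They hold on a class of strongly convex infinite dimensional problems with Gaussian noise, for $r$ at least of order $\ln N$. On this class, such balls can have an asymptotically exact level if and only if $r=o(N^2)$. Finally, for the geometric median of bounded data, under moment and non-degeneracy conditions, the factor $\sqrt r$ disappears.
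\end{abstract}

\section{Introduction}

When observations are curves or long vectors and arrive one after the other, it is natural to estimate
\[
m:=\arg\min_{h\in H}G(h),\qquad G(h):=\E[g(X,h)],
\]
with the stochastic gradient algorithm of \cite{RM51}, followed by the averaging step of \cite{Rup88} and \cite{PJ92}. Here $H$ is a separable Hilbert space. In this setting \cite{GB17} proved that the averaged estimate is asymptotically Gaussian, and gave a recursive estimate of its asymptotic variance $\Sigma$. He proposed to use it for online confidence balls, and named two further goals: a precise assessment of the quadratic error, and precise non asymptotic confidence balls. The present paper addresses these two goals.

\medskip

Much of the subsequent work has been about $\Sigma$ \citep{CLTZ20,ZCW23}. For steps of order $k^{-\alpha}$ and in fixed dimension, the best rate at which $\Sigma$ can be recovered from $N$ iterates is $N^{-(1-\alpha)/2}$ \citep{NH26,WZLW26}. Even if $\Sigma$ is known, the error of the Gaussian approximation can be of order $N^{1/2-\alpha}+N^{\alpha-1}$, which is at least $N^{-1/4}$ \citep{BNS26}. The multiplier bootstrap has an error bound that approaches $N^{-1/2}$ in fixed dimension, but it needs many perturbed trajectories \citep{She25}. Concentration inequalities give non asymptotic balls \citep{CCG17,ALBJ26}, but these are conservative. High dimension adds a difficulty. When the noise has effective rank $r$, the squared error may fluctuate only by a relative amount $r^{-1/2}$. A consistent estimate of the radius is then not accurate enough to give the right level.

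\medskip

Our construction does not estimate $\Sigma$. The observations are dealt to a fixed number of copies of the algorithm. The center of the ball is a mean of their outputs, and its squared radius is a randomized order statistic of the squared norms of their Walsh--Hadamard contrasts. There are three main results.
\begin{itemize}
\item Under smoothness, curvature and moment assumptions, the coverage error is at most $C\sqrt r\,N^{1-2\alpha}$, where $C$ depends only on the constants in the assumptions and on the tuning parameters (Theorem \ref{theo:main}). No condition is placed on the decay of the eigenvalues of the noise. For a fixed problem, and with $\alpha=1$ (which requires a lower bound on the curvature), this is $O(1/N)$.
\item Consider all the balls that are computed from $N$ stochastic gradients and whose squared radius follows the squared error to the optimal order. On a class of strongly convex problems with Gaussian noise, their minimax coverage error is of order $\sqrt r/N$ for $\ln N\lesssim r\le N^2$. It stays bounded away from zero for larger $r$ (Theorem \ref{theo:lower} and Corollary \ref{cor:minimax}).
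\item For the geometric median of bounded data, under moment and non-degeneracy conditions, the coverage error is at most $CN^{1-2\alpha}$ for every effective rank (Theorem \ref{theo:median}).
\end{itemize}

\medskip

Several ingredients come from earlier work. Groups of sign changes and balanced half-samples go back to \cite{Har69} and \cite{McC69}. See \cite{KH24} for Hadamard subgroups and \cite{CRS17} for estimators that are only asymptotically symmetric. Parallel runs are suggested by \cite{GB17} to save time, and are used for scalar intervals by \cite{SZ23} and \cite{ZLWW24}. For scalar parameters it is known that batching intervals can be second order accurate \citep{HL24,KBW24}. Removing the diagonal of a quadratic form is standard in high dimensional tests for a mean \citep{CQ10,WX19}. Errors of order $1/N$ for quadratic forms in sums of independent vectors were obtained by \cite{BG96} under eigenvalue conditions, and minimax coverage errors for a scalar mean were studied by \cite{HJ95}. To our knowledge, the second order bound for a nonlinear recursion in a Hilbert space, the matching lower bound and the result for the median are new.

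\medskip

Section \ref{sec:ass} states the assumptions and Section \ref{sec:algo} describes the underlying algorithm. The ball, its coverage error and the lower bound are in Section \ref{sec:ball}. Section \ref{sec:app} treats logistic regression and the geometric median. Proofs are gathered in Section \ref{sec:proofs}, and two technical lemmas in the Appendix.

\section{Assumptions}\label{sec:ass}

For a real or $H$-valued random variable $Y$, let $\|Y\|_p:=(\E\|Y\|^p)^{1/p}$. The spectral and Frobenius norms of operators are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. We set
\[
\xi:=\nabla_hg(X,m),\qquad \Sigma':=\E[\xi\otimes\xi],\qquad \sigma:=\|\Sigma'\|_F,\qquad r:=\frac{(\tr\Sigma')^2}{\sigma^2}.
\]
The effective rank $r$ lies between $1$ and $\dim H$. If $\xi'$ is an independent copy of $\xi$, then $\|\ip{\xi}{\xi'}\|_2=\sigma$. Let $\lambda>0$ and $L\ge1$.
\begin{itemize}
\item[\textbf{(A1)}] The function $G$ is differentiable, $\E[\nabla_hg(X,h)]=\nabla G(h)$ for all $h$, and $\nabla G(m)=0$. There is a self-adjoint operator $\Gamma$ with spectrum in $[\lambda,L]$ such that, for all $h\in H$,
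\[
\|\nabla G(h)-\Gamma(h-m)\|\le L\|h-m\|^2 .
\]
\item[\textbf{(A2)}] We have $\|\xi\|_{12}\le L$ and, for all $h\in H$,
\[
\|\nabla_hg(X,h)-\nabla_hg(X,m)\|_{12}\le L\|h-m\| .
\]
\item[\textbf{(A3)}] We have $\tr\Sigma'\ge1/L$ and $\|\ip{\xi}{\xi'}\|_6\le L\sigma$.
\end{itemize}
In \textbf{(A1)}, $\Gamma$ is the Hessian at $m$. When $\nabla G$ grows at most linearly, the inequality only has to be checked near $m$. Assumption \textbf{(A2)} controls the increments of the noise, and not only its covariance as in \cite{GB17}. The first part of \textbf{(A3)} fixes the scale. Its second part holds with $L=\kappa^2$ if $\|\ip{\xi}{w}\|_6\le\kappa\|\ip{\xi}{w}\|_2$ for all $w\in H$, by Lemma \ref{lem:norm}(v). In particular it holds for all Gaussian noises with the same constant. A single problem that satisfies \textbf{(A2)} and has $\Sigma'\ne0$ satisfies \textbf{(A3)} for some $L$.

\section{The stochastic gradient algorithm and its weighted average}\label{sec:algo}

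Let $X_2,X_3,\dots$ be independent copies of $X$, independent of the starting point $m_1$, and let $\F_k$ be generated by $m_1,X_2,\dots,X_k$. A \emph{run} of the algorithm is
\begin{equation}\label{eq:sgd}
m_{k+1}=m_k-\gamma_k\nabla_hg(X_{k+1},m_k),\qquad \gamma_k:=\min\{1,c_\gamma k^{-\alpha}\},
\end{equation}
and its output is
\[
\overline m_n:=\frac{\sum_{k=1}^nk^\beta m_k}{\sum_{k=1}^nk^\beta},
\]
which can be updated recursively. Throughout the paper, $c_\gamma>0$, $\beta\in[0,1]$, and
\begin{equation}\label{eq:steps}
\text{either}\quad \tfrac12<\alpha<1,\qquad\text{or}\quad \alpha=1,\ \ \beta>0,\ \ c_\gamma\lambda\ge4 .
\end{equation}
The usual averaged algorithm has $\alpha<1$ and $\beta=0$. Our last assumption is that the iterates converge at their usual rate.
\begin{itemize}
\item[\textbf{(A4)}] For all $k\ge1$, $\|m_k-m\|_{12}\le Lk^{-\alpha/2}$.
\end{itemize}

\begin{prop}\label{prop:A4}
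Suppose that \textbf{(A1)} and \textbf{(A2)} hold, that $\|m_1-m\|_{12}\le L$, and that $\ip{\nabla G(h)}{h-m}\ge\lambda\|h-m\|^2$ for all $h$. Then \textbf{(A4)} holds, with $L$ replaced by a constant depending only on $\lambda,L,\alpha,c_\gamma$.
\end{prop}
\noindent This is Lemma \ref{lem:moments} with $y_k=m_k-m$ and $b_k=0$. For $\alpha<1$ and $c_\gamma\le1$, \textbf{(A4)} also holds in the locally strongly convex framework of \cite{GB16}, with a constant depending on the problem. That framework consists of assumptions (A1) to (A5b) of \cite{GB17} and a bounded starting point.

\section{Recursive confidence balls}\label{sec:ball}

\subsection{The ball given by the Central Limit Theorem}

The classical ball has center $\overline m_n$, and its squared radius is a quantile of $\|\mathcal N(0,\Sigma)\|^2/n$, where $\Sigma=\Gamma^{-1}\Sigma'\Gamma^{-1}$. It can fail even if $\Sigma$ is known. Take $G(h)=\|h-m\|^2/2$ on $\mathbb R^d$ with additive noise $\mathcal N(0,I_d/d)$, start at $m$, and average uniformly. Then $n\|\overline m_n-m\|^2$ has the law of $s_n^2\chi^2_d/d$, where $s_n$ does not depend on $d$. For the steps $(k+1)^{-\alpha}/4$ with $\frac12<\alpha<1$, \cite{BNS26} show that $s_n^2-1\sim2n^{\alpha-1}$. The variable $\chi^2_d/d$ has standard deviation $\sqrt{2/d}$, so the coverage of the classical ball tends to zero as soon as $d/n^{2-2\alpha}\to\infty$.

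\subsection{A ball built from Walsh contrasts}

Fix $K=2^p$ with $p\ge1$, a rank $j\in\{1,\dots,K-1\}$, and $\eta>0$. The nominal level is $j/K$. Deal the observations in turn to $K+2$ independent and identically distributed runs. After $n$ rounds, $N=(K+2)n$ gradients have been computed.

The first $K$ runs are indexed by $i\in\{0,1\}^p$, and their outputs are $\overline m_n^{(i)}$. For $a\in\{0,1\}^p$, let $\chi_a(i):=(-1)^{a\cdot i}$. The center and the contrasts are
\[
\widehat m_n:=\frac1K\sum_i\overline m_n^{(i)},\qquad W_a:=\frac1K\sum_i\chi_a(i)\,\overline m_n^{(i)}\quad(a\ne0).
\]
The last two runs only provide a scale. Let $V_k$ be the inner product of the stochastic gradients that they use at step $k$, and let
\[
\widehat\sigma_n^2:=\frac{\sum_{k=1}^nk^2V_k^2}{\sum_{k=1}^nk^2}.
\]
Finally, draw independent standard Gaussian variables $Z_a$, $a\in\{0,1\}^p$, independently of the data. Define
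\begin{equation}\label{eq:radius}
q_n:=\text{the $j$-th smallest of the numbers }\ \|W_a\|^2+\frac{\eta\,\widehat\sigma_n}{Kn}(Z_a-Z_0),\quad a\neq0,
\end{equation}
and
\[
\mathcal B_n:=\{h\in H:\ \|h-\widehat m_n\|^2\le q_n\}.
\]
The ball is empty if $q_n<0$. Between two rounds, the procedure stores $2K+2$ elements of $H$ and $O(K)$ real numbers. It does not need to know $n$ in advance.

From now on, $C$ denotes positive constants that depend only on $\lambda,L,\alpha,\beta,c_\gamma,K$ and $\eta$.

\begin{theo}\label{theo:main}
Suppose that \textbf{(A1)} to \textbf{(A4)} hold. Then, for all $n\ge1$,
\begin{equation}\label{eq:cover}
\left|\PP(m\in\mathcal B_n)-\frac jK\right|\le C\sqrt r\,n^{1-2\alpha}.
\end{equation}
Moreover, with $v_n:=\frac1{n\sqrt r}+\frac1{n^{2\alpha}}$, and for all $h\ne m$,
\begin{equation}\label{eq:tight}
\Big\|\,q_n-\|\widehat m_n-m\|^2\Big\|_2\le Cv_n,\qquad\qquad \PP(h\in\mathcal B_n)\le\frac{Cv_n^2}{\|h-m\|^4}.
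\end{equation}
\end{theo}
\noindent See Section \ref{sec:proofs} for the proof. When $r\le n^{4\alpha-2}$, the squared radius estimates the realized squared error to within $O(r^{-1/2}/n)$. A fixed wrong value $h$ is then excluded once its distance to $m$ is large compared with $r^{-1/4}n^{-1/2}$. For large $r$ this distance is much smaller than $n^{-1/2}$.

Two cancellations explain \eqref{eq:cover}. First, the squared error and all the squared contrasts contain the same diagonal term, which therefore never has to be estimated. Second, the coverage event does not change when the errors of all the runs change sign together. The asymmetry of a single run has no effect, and only products of at least two asymmetries remain.

\begin{rmq}
Any level in $[1/K,1-1/K]$ can be obtained by choosing at random between two consecutive ranks. The variables $Z_a$ make the conditional coverage a smooth function of the errors. We have not optimized the dependence of $C$ on $K$ and $\eta$, and \eqref{eq:cover} concerns a fixed $n$, not a stopping time.
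\end{rmq}

\begin{rmq}
Let $\alpha<1$, $\beta=0$, $c_\gamma\le1$, and fix a problem that also satisfies the assumptions of Theorem 3.2 in \cite{GB17}. The vectors $\sqrt n(\overline m^{(i)}_n-m)$ then converge in law to independent $\mathcal N(0,\Sigma)$ vectors. The Walsh transform is orthogonal, so the same is true of $\sqrt{Kn}(\widehat m_n-m)$ and the $\sqrt{Kn}\,W_a$. Also $\widehat\sigma_n\to\sigma$ in probability, by \eqref{eq:scale} below. The limit law of $Knq_n$ therefore concentrates at the $\ell$-quantile of $\|\mathcal N(0,\Sigma)\|^2$ as $K\to\infty$, $j/K\to\ell\in(0,1)$ and $\eta\to0$. In this iterated limit we recover the classical radius. For $\alpha=1$ we make no claim of asymptotic efficiency.
\end{rmq}

\subsection{The coverage error cannot be improved}

In this subsection $H$ is infinite dimensional, with orthonormal basis $(f_l)_{l\ge0}$, and $P_d$ is the orthogonal projection onto the span of $f_1,\dots,f_d$. Let $\mathcal P_d$ be the class of problems
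\[
g(X,h)=G(h)+\ip Xh,\qquad X\sim\mathcal N(0,P_d/d),
\]
such that $\|m\|\le2$ and the Hessian of $G$ is $1$-Lipschitz, with spectrum in $[1/2,2]$ at every point. Here $r=d$. With $m_1=0$, these problems satisfy \textbf{(A1)} to \textbf{(A4)} with $\lambda=1/2$ and a constant $L$ that does not depend on $d$.

A \emph{procedure with $N$ calls} chooses $N$ points one after the other, possibly adaptively and at random. At each point it receives a stochastic gradient computed with a new copy of $X$. It returns a center $z$ and a squared radius $q$. Its coverage error at level $\ell$ is
\[
\mathrm{err}:=\sup_{\mathcal P_d}\left|\PP(\|z-m\|^2\le q)-\ell\right|.
\]
Some restriction on the size is needed, because returning $H$ with probability $\ell$ and the empty set otherwise gives $\mathrm{err}=0$. We call the procedure \emph{$A$-tight} if, for every problem in $\mathcal P_d$,
\[
\PP\left(q\le\|z-m\|^2+\frac A{N\sqrt d}\right)\ge\frac12 .
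\]

\begin{theo}\label{theo:lower}
For every $A>0$ there are $c>0$ and $d_0$ such that the following holds for all $\ell\in[0.9,1)$, all $N\ge6$, all $d\ge d_0+2\ln N$ and all $A$-tight procedures with $N$ calls.
\begin{itemize}
\item[(i)] We have $\mathrm{err}\ge c\min\{1,\sqrt d/N\}$.
\item[(ii)] Suppose that the calls are those of one or several independent runs of \eqref{eq:sgd} of fixed lengths, started at $0$. Then $\mathrm{err}\ge c\min\{1,\sqrt d\,N^{1-2\alpha}\}$. Here $c$ and $d_0$ may also depend on $c_\gamma$.
\item[(iii)] If $A$ is smaller than a numerical constant, then $\mathrm{err}>1/10$.
\end{itemize}
\end{theo}
\noindent Part (iii) shows that the scale $1/(N\sqrt d)$ in the definition of tightness is the smallest possible.

\begin{cor}\label{cor:minimax}
Let $\ell=j/K\ge0.9$ and let $A$ be large enough, depending on $K$. If $N\ge K+2$ and $d_0+2\ln N\le d\le N^2$, then
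\[
\inf\{\mathrm{err}:\ A\text{-tight procedures with }N\text{ calls}\}\asymp\frac{\sqrt d}N,
\]
with constants depending only on $A$ and $K$. For $d>N^2$, the coverage errors of such procedures are bounded away from zero.
\end{cor}
\noindent The lower bounds are Theorem \ref{theo:lower}(i). For the upper bound, use $\mathcal B_n$ with $\alpha=\beta=\eta=1$, $c_\gamma=8$ and $n=\lfloor N/(K+2)\rfloor$. It is $A$-tight by \eqref{eq:tight} and Markov's inequality, and its error is bounded by \eqref{eq:cover}. In the same way, part (ii) matches \eqref{eq:cover} for each $\alpha<1$ when $d_0+2\ln N\le d\le N^{4\alpha-2}$.

\section{Applications}\label{sec:app}

\subsection{Application to penalized logistic regression}

Let $Y\in\{-1,1\}$, let $X\in H$ satisfy $\|X\|\le B$, and consider
\[
G(h):=\E\left[\ln\left(1+e^{-Y\ip Xh}\right)\right]+\frac\lambda2\|h\|^2,
\qquad
m_{k+1}=(1-\lambda\gamma_k)m_k+\gamma_k\frac{Y_{k+1}X_{k+1}}{1+e^{Y_{k+1}\ip{X_{k+1}}{m_k}}},
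\]
with $m_1=0$. Each loss has a $B^3$-Lipschitz Hessian with spectrum in $[\lambda,\lambda+B^2/4]$, and $\|m\|\le B/\lambda$. By Proposition \ref{prop:A4}, assumptions \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)} hold with constants that depend only on $B$, $\lambda$ and the steps. Under \textbf{(A3)}, Theorem \ref{theo:main} thus applies whether or not the logistic model is correct. Since $\lambda$ is chosen by the user, $\alpha=1$ is available and the coverage error is $O(\sqrt r/n)$.

\subsection{Application to the geometric median}

Let $m$ minimize $G(h):=\E[\|X-h\|-\|X\|]$. Each run now starts from an observation of its own:
\[
m_1=X_1,\qquad m_{k+1}=m_k+\gamma_k\frac{X_{k+1}-m_k}{\|X_{k+1}-m_k\|}.
\]
Write $X-m=RU$ with $R\ge0$ and $\|U\|=1$. We assume the following.
\begin{itemize}
\item[\textbf{(M1)}] Almost surely $R\le L$, and $\E\|X-h\|^{-24}\le L^{24}$ for all $h\in H$.
\item[\textbf{(M2)}] For all $w\in H$, $\E\ip Uw^2\le\|w\|^2/2$ and $\|\ip Uw\|_{24}\le L\|\ip Uw\|_2$.
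\end{itemize}
Under \textbf{(M1)}, $X$ has no atom. Hence $G$ is differentiable, $\xi=-U$ is centered, and $\sigma=r^{-1/2}$.

\begin{theo}\label{theo:median}
Suppose that \textbf{(M1)} and \textbf{(M2)} hold, and that \eqref{eq:steps} holds with $\lambda:=1/(8L+4)$. Then, for all $n\ge1$,
\[
\left|\PP(m\in\mathcal B_n)-\frac jK\right|\le Cn^{1-2\alpha},
\]
and \eqref{eq:tight} holds with $v_n=1/(n\sqrt r)$.
\end{theo}
\noindent The theorem requires no relation between the sample size and the dimension. As an example, let $U$ be uniform on the unit sphere of $\mathbb R^d$, and let $R\in[1,2]$ depend on $U$ in an arbitrary way. The assumptions then hold with the same $L$ for all $d\ge26$. For \textbf{(M1)}, note that $\|X-h\|^2\ge1-\ip Uw^2$ when $w$ is a unit vector proportional to $h-m$, and that this lower bound has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$.

\section{Proofs}\label{sec:proofs}

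\subsection{A seminorm and a decomposition of the algorithm}

We measure a random vector by the size of its inner product with an independent copy. For $Y$ with $\|Y\|_6<\infty$, let
\[
\tn Y:=\|\ip Y{Y'}\|_6^{1/2},\qquad Y'\text{ an independent copy of }Y .
\]
Lemma \ref{lem:norm} shows that this is a seminorm and lists the properties that we use. Assumption \textbf{(A3)} gives $\tn\xi^2\le L\sigma$.

For one run, set
\begin{align*}
u_k&:=m_k-m, & \xi_{k+1}&:=\nabla_hg(X_{k+1},m),\\
\delta_k&:=\nabla G(m_k)-\Gamma u_k, & e_{k+1}&:=\nabla_hg(X_{k+1},m_k)-\xi_{k+1},
\end{align*}
and $\tilde e_{k+1}:=e_{k+1}-\E[e_{k+1}|\F_k]$. Since $\E[e_{k+1}|\F_k]=\Gamma u_k+\delta_k$,
\begin{equation}\label{eq:lin}
u_{k+1}=(I-\gamma_k\Gamma)u_k-\gamma_k(\xi_{k+1}+\tilde e_{k+1}+\delta_k).
\end{equation}
Theorems \ref{theo:main} and \ref{theo:median} will both follow from the next statement.

\begin{prop}\label{prop:general}
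Suppose that the stochastic gradients are unbiased, that $\nabla G(m)=0$, that $\Gamma$ is self-adjoint with spectrum in $[\lambda,L]$, that $\sigma>0$ and that $\tn\xi^2\le L\sigma$. Suppose that $u_1$, $e_{k+1}$ and $\delta_k$ have sixth moments and that, for some $\Theta$ and all $k\ge1$,
\begin{equation}\label{eq:Theta}
\tn{u_1}\le\Theta,\qquad\tn{e_{k+1}}\le\Theta k^{-\alpha/2},\qquad\tn{\delta_k}\le\Theta k^{-\alpha}.
\end{equation}
Let $\epsilon^2:=\Theta^2n^{1-2\alpha}/\sigma$. Then $|\PP(m\in\mathcal B_n)-j/K|\le C(n^{-1}+\epsilon^2)$, and \eqref{eq:tight} holds with $v_n=\sigma(1+\epsilon^2)/n$.
\end{prop}

\begin{lem}\label{lem:dec}
Under the assumptions of Proposition \ref{prop:general}, we can write $\sqrt n(\overline m_n-m)=\sum_{k=1}^n\zeta_k+\rho$, where the $\zeta_k$ are independent and centered, and
\[
\tn{\zeta_k}\le C\sqrt{\sigma/n},\qquad\tn\rho\le C\epsilon\sqrt\sigma .
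\]
\end{lem}
\begin{proof}
Let $w_l:=l^\beta/\sum_{k\le n}k^\beta\le2l^\beta n^{-1-\beta}$ and $\Pi_{k,l}:=\prod_{i=k}^{l-1}(I-\gamma_i\Gamma)$. Iterating \eqref{eq:lin} gives
\[
\overline m_n-m=A_0u_1-\sum_{k=1}^{n-1}A_k(\xi_{k+1}+\tilde e_{k+1}+\delta_k),
\]
where $A_0:=\sum_{l=1}^nw_l\Pi_{1,l}$ and $A_k:=\gamma_k\sum_{l=k+1}^nw_l\Pi_{k+1,l}$.

By \eqref{eq:steps} there is $k_0\le C$ such that $\gamma_l=c_\gamma l^{-\alpha}\le1/L$ and $\lambda\gamma_l\ge4/l$ for $l\ge k_0$. For these $l$ we have $\|I-\gamma_l\Gamma\|_{op}\le1-\lambda\gamma_l$, and $a_l:=l^\beta/\gamma_l$ satisfies
\[
a_{l+1}(1-\lambda\gamma_l)\le a_l(1+3/l)(1-\lambda\gamma_l)\le a_l-\lambda l^\beta/4 .
\]
Multiply by $\prod_{i=k}^{l-1}(1-\lambda\gamma_i)$ and sum over $l\ge k$. The sum telescopes, so $\sum_{l\ge k}l^\beta\|\Pi_{k,l}\|_{op}\le4a_k/\lambda$ for $k\ge k_0$. The first $k_0$ factors have norm at most $1+L$, so the same sum is at most $Ca_k$ for every $k\ge1$. Hence
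\[
\|A_0\|_{op}\le C/n,\qquad\|A_k\|_{op}\le Ck^\beta n^{-1-\beta}\le C/n\quad(1\le k<n).
\]
Take $\zeta_k:=-\sqrt nA_k\xi_{k+1}$ for $k<n$ and $\zeta_n:=0$. Lemma \ref{lem:norm} gives the bound on $\tn{\zeta_k}$. It also gives $\tn{\tilde e_{k+1}}\le2\tn{e_{k+1}}$ and
\[
\frac{\tn\rho}{\sqrt n}\le C\Theta\left(\frac1n+\frac1{n^{1+\beta}}\Big(\sum_{k\le n}k^{2\beta-\alpha}\Big)^{1/2}+\frac1{n^{1+\beta}}\sum_{k\le n}k^{\beta-\alpha}\right)\le C\Theta n^{-\alpha}.
\]
The last step uses $\beta-\alpha>-1$ and $\alpha\le1$.
\end{proof}

\subsection{The effect of two asymmetries}

Call $F:H^K\to\mathbb R$ \emph{admissible with constant $M$} if
\[
F(y_1,\dots,y_K)=\varphi\big((\ip{y_i}{y_{i'}})_{i<i'}\big),
\]
where $\varphi$ is smooth and its partial derivatives of orders $0$ to $6$ are bounded by $M$. The squared norms $\|y_i\|^2$ do not appear among the arguments of $\varphi$.

\begin{lem}\label{lem:two}
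Let $Y_i=\sum_{k=1}^n\zeta_{i,k}+\rho_i$ for $i=1,\dots,K$, where the $K$ families $(\zeta_{i,1},\dots,\zeta_{i,n},\rho_i)$ are independent and have sixth moments. Suppose that, for each $i$, the $\zeta_{i,k}$ are independent and centered, and that
\[
\tn{\zeta_{i,k}}\le M/\sqrt n,\qquad\tn{\rho_i}\le M\epsilon,\qquad\epsilon\le1 .
\]
Let $F$ be admissible with constant $M$, odd in $y_1$ and odd in $y_2$. Then
\[
|\E F(Y_1,\dots,Y_K)|\le C_{K,M}\left(n^{-1}+\epsilon^2\right).
\]
\end{lem}
\begin{proof}
\textbf{One variable.} Drop the index $i$. Let $f:H\to\mathbb R$ be odd and smooth, with bounded derivatives up to order $3$. Put $S:=\sum_k\zeta_k$ and $S_k:=\sum_{l>k}\zeta_l-\sum_{l<k}\zeta_l$. Changing the signs one at a time, as in Lindeberg's method,
\[
2f(S)=f(S)-f(-S)=\sum_{k=1}^n\big(f(S_k+\zeta_k)-f(S_k-\zeta_k)\big).
\]
By Taylor's formula, the $k$-th term equals
\[
2Df(S_k)[\zeta_k]+\frac12\int_{-1}^1(1-|t|)^2D^3f(S_k+t\zeta_k)[\zeta_k,\zeta_k,\zeta_k]\,dt .
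\]
The linear part is centered, because $\zeta_k$ is centered and independent of $S_k$. Therefore
\begin{equation}\label{eq:one}
\E f(Y)=\int_0^1\E\,Df(S+t\rho)[\rho]\,dt+\frac14\sum_{k=1}^n\int_{-1}^1(1-|t|)^2\,\E\,D^3f(S_k+t\zeta_k)[\zeta_k,\zeta_k,\zeta_k]\,dt .
\end{equation}
Each of these $n+1$ terms is the integral, against a measure of mass at most $1$, of an expression $\E\,D^af(P)[U,\dots,U]$ with $a\in\{1,3\}$. By Lemma \ref{lem:norm}, $\tn P$ and $\tn Y$ are at most $5M$. The sum of $\tn U^a$ over the $n+1$ terms is at most $M\epsilon+M^3n^{-1/2}$.

\medskip

\textbf{Two variables.} Apply \eqref{eq:one} to $F$ as a function of $y_1$, conditionally on the other families. Every derivative of $F$ in $y_1$ is still odd in $y_2$. Its derivatives in $y_2$ grow at most cubically, so \eqref{eq:one} remains valid for it, and we apply \eqref{eq:one} again in $y_2$. This expresses $\E F$ as a sum of $(n+1)^2$ integrals of expectations of
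\[
\partial_s^a\,\partial_t^b\,F(P_1+sU_1,P_2+tU_2,Y_3,\dots,Y_K)\big|_{s=t=0},\qquad a,b\in\{1,3\},
\]
where $(P_i,U_i)$ is a function of the $i$-th family.

By the chain rule, this derivative is a sum of at most $C_K$ terms. Each term is a partial derivative of $\varphi$, multiplied by at most $a+b\le6$ factors taken among
\[
\ip{U_1}{P_2},\quad\ip{P_1}{U_2},\quad\ip{U_1}{U_2},\quad\ip{U_1}{Y_i},\quad\ip{U_2}{Y_i}\qquad(i\ge3).
\]
In each product, $U_1$ occurs exactly $a$ times and $U_2$ exactly $b$ times. Every factor is the inner product of two independent vectors. By H\"older's inequality and Lemma \ref{lem:norm}(i), the expected absolute value of the derivative is at most $C_{K,M}\tn{U_1}^a\tn{U_2}^b$. This bound also justifies the exchanges of integrals. Summing over all terms gives
\[
|\E F|\le C_{K,M}\left(M\epsilon+M^3n^{-1/2}\right)^2.\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition \ref{prop:general} and Theorem \ref{theo:main}}

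\begin{proof}[Proof of Proposition \ref{prop:general}]
\textbf{The scale.} Let $V_k^0$ be the inner product of the vectors $\xi_{k+1}$ of the two auxiliary runs. Define $\tilde\sigma_n$ like $\widehat\sigma_n$, with $V_k^0$ in place of $V_k$. The $V_k^0$ are independent, with $\E(V_k^0)^2=\sigma^2$ and $\|V_k^0\|_4\le L\sigma$. Thus
\[
\E(\tilde\sigma_n-\sigma)^2\le\sigma^{-2}\operatorname{Var}(\tilde\sigma_n^2)\le C\sigma^2/n .
\]
The two runs are independent, so Lemma \ref{lem:norm}(i) gives
\[
\|V_k-V_k^0\|_2\le2\tn\xi\tn{e_{k+1}}+\tn{e_{k+1}}^2\le C\left(\sqrt\sigma\,\Theta k^{-\alpha/2}+\Theta^2k^{-\alpha}\right).
\]
By the triangle inequality for the weighted Euclidean norm,
\[
\E(\widehat\sigma_n-\tilde\sigma_n)^2\le\frac3{n^3}\sum_{k\le n}k^2\|V_k-V_k^0\|_2^2\le C\left(\sigma\Theta^2n^{-\alpha}+\Theta^4n^{-2\alpha}\right).
\]
Since $\Theta^2n^{-\alpha}\le\sigma\epsilon^2$, we obtain
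\begin{equation}\label{eq:scale}
\E\left(\widehat\sigma_n/\sigma-1\right)^2\le C\left(n^{-1}+\epsilon^2+\epsilon^4\right).
\end{equation}

\textbf{The coverage event.} Let $Y_i:=\sqrt n(\overline m_n^{(i)}-m)$ and $W_0:=\widehat m_n-m$, and order the indices $i$ arbitrarily. For $a\neq0$ we have $\sum_i\chi_a(i)=0$. Hence, for all $a\in\{0,1\}^p$,
\begin{equation}\label{eq:diag}
Kn\|W_a\|^2=\frac1K\sum_i\|Y_i\|^2+\eta\,t_a(Y),\qquad t_a(y):=\frac2{\eta K}\sum_{i<i'}\chi_a(i)\chi_a(i')\ip{y_i}{y_{i'}} .
\end{equation}
The first term does not depend on $a$. For $y\in H^K$, define
\[
F(y):=\PP\big(t_0(y)+Z_0\text{ is among the $j$ smallest of the $K$ numbers }t_a(y)+Z_a\big).
\]
Ties have probability zero. By \eqref{eq:radius} and \eqref{eq:diag}, on $\{\widehat\sigma_n>0\}$ the conditional probability of $\{m\in\mathcal B_n\}$ given the data is $F(Y/\sqrt{\widehat\sigma_n})$.

The function $F$ is the convolution of an indicator with the standard Gaussian density on $\mathbb R^K$, evaluated at a linear function of the $\ip{y_i}{y_{i'}}$, $i<i'$. It is therefore admissible with a constant that depends only on $K$ and $\eta$.

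\medskip

\textbf{Symmetry.} For $s\in\{-1,1\}^K$, write $sy:=(s_iy_i)_i$. For a set $J$ of indices, let
\[
F_J(y):=2^{-K}\sum_s\Big(\prod_{i\in J}s_i\Big)F(sy).
\]
Then $F=\sum_JF_J$. Each $F_J$ is admissible with the same constant as $F$, and is odd in $y_i$ for every $i\in J$. Since $F(-y)=F(y)$, we have $F_J=0$ when $|J|$ is odd.

Next, $t_a(\chi_by)=t_{a+b}(y)$, with addition modulo $2$. After relabelling the $Z_a$, we see that $F(\chi_by)$ is the probability that $t_b(y)+Z_b$ is among the $j$ smallest. Thus $\sum_bF(\chi_by)=j$ for every $y$. Replacing $y$ by $sy$ and averaging over $s$ gives $F_\emptyset\equiv j/K$. We have shown that
\begin{equation}\label{eq:walsh}
F=\frac jK+\sum_{|J|\ge2}F_J .
\end{equation}

\textbf{The coverage error.} We may suppose that $\epsilon\le1$. By \eqref{eq:scale}, $\PP(\widehat\sigma_n<\sigma/2)\le C(n^{-1}+\epsilon^2)$. The variable $\widehat\sigma_n$ is independent of the first $K$ runs. Conditionally on a value $\widehat\sigma_n\ge\sigma/2$, Lemma \ref{lem:dec} shows that the vectors $Y_i/\sqrt{\widehat\sigma_n}$ satisfy the assumptions of Lemma \ref{lem:two} with $M\le C$. Applying that lemma to each $F_J$ in \eqref{eq:walsh} proves the first claim.

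\medskip

\textbf{The size.} Lemmas \ref{lem:dec} and \ref{lem:norm} give $\tn{Y_i}^2\le Cnv_n$, and \eqref{eq:scale} gives $\|\widehat\sigma_n\|_2\le Cnv_n$. By \eqref{eq:radius} and \eqref{eq:diag},
\[
\big|q_n-\|W_0\|^2\big|\le\frac Cn\Big(\sum_{i<i'}|\ip{Y_i}{Y_{i'}}|+\widehat\sigma_n\sum_a|Z_a|\Big),
\]
which proves the first inequality in \eqref{eq:tight}.

Let $\Delta:=h-m$. If $h\in\mathcal B_n$, then $q_n-\|W_0\|^2\ge\|\Delta\|^2/2$ or $\ip{W_0}\Delta\ge\|\Delta\|^2/4$. Moreover,
\[
\|\ip{W_0}\Delta\|_4\le\tn{W_0}\,\|\Delta\|\le C\sqrt{v_n}\,\|\Delta\| .
\]
The second inequality in \eqref{eq:tight} follows from Markov's inequality, with exponent $2$ for the first event and $4$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By \textbf{(A1)} and \textbf{(A2)}, $\|\delta_k\|_6\le L\|u_k\|_{12}^2$ and $\|e_{k+1}\|_6\le L\|u_k\|_6$. Since $\tn\cdot\le\|\cdot\|_6$, assumption \textbf{(A4)} gives \eqref{eq:Theta} with $\Theta=L^3$. Furthermore $\sigma=\tr\Sigma'/\sqrt r$, with $1/L\le\tr\Sigma'\le L^2$. The result follows from Proposition \ref{prop:general}, because $n^{-1}\le\sqrt r\,n^{1-2\alpha}$.
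\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}

The idea is that the procedure never queries a small ball around the minimizer. Inside that ball, the objective can be modified so as to move the minimizer slightly, and this changes the coverage. We may suppose that $\mathrm{err}\le1/10$. In this proof $c$ denotes positive constants with the dependence allowed in the theorem.

\medskip

\textbf{A Gaussian family.} Let $\theta\sim\mathcal N(f_0,P_d/(dN))$ and $G_\theta(h):=\|h-\theta\|^2/2$. This problem belongs to $\mathcal P_d$ when $\|\theta-f_0\|\le1$. Since $N\ge6$, that condition fails with probability
\[
\PP(\chi_d^2>dN)\le2^{d/2}e^{-dN/4}\le e^{-d}.
\]
Below, $\PP$ is the joint law of $\theta$ and of the procedure applied to $G_\theta$.

The answer to the $k$-th call, made at a point $h_k$, is $h_k-(\theta-X_k)$. Let $\mathcal D$ be generated by the $N$ vectors $\theta-X_k$ and by the internal randomness of the procedure. Then all the $h_k$, as well as $z$ and $q$, are $\mathcal D$-measurable. By Gaussian conditioning,
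\begin{equation}\label{eq:post}
\theta=\E[\theta|\mathcal D]+(2dN)^{-1/2}Z,
\end{equation}
where $Z\sim\mathcal N(0,P_d)$ is independent of $\mathcal D$.

\medskip

\textbf{The calls avoid a ball.} For every $x\in H$ and $t>0$ we have $\E e^{-t\|x+Z\|^2}\le(1+2t)^{-d/2}$. Markov's inequality with $t=e^3/2$ gives
\begin{equation}\label{eq:small}
\PP\left(\|x+Z\|^2\le e^{-3}d\right)\le e^{-d}.
\end{equation}
In case (i), take $\varrho^2:=e^{-3}/(2N)$. Then \eqref{eq:post} and \eqref{eq:small} yield
\begin{equation}\label{eq:avoid}
\PP\left(\|h_k-\theta\|<\varrho\text{ for some }k\le N\right)\le Ne^{-d}.
\end{equation}
In case (ii), the starting point is at distance at least $1$ from $\theta$. Conditionally on $\theta$, the iterate $m_k$ is Gaussian with covariance $\nu_kP_d/d$, where $\nu_1=0$ and $\nu_{k+1}=(1-\gamma_k)^2\nu_k+\gamma_k^2$. Let $c_1:=\min\{1/2,\gamma_1\}$. The steps are non-increasing, so induction gives $\nu_{k+1}\ge c_1\gamma_k$. Thus \eqref{eq:avoid} holds with $\varrho^2:=c_1e^{-3}\gamma_N$. In both cases $\varrho\le1$.

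\medskip

\textbf{Moving the minimizer.} Fix a smooth function $\psi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $l>d$ and $b>0$, let
\[
G_{\theta,l}(h):=G_\theta(h)-b\,\ip{h-\theta}{f_l}\,\psi\left(\|h-\theta\|^2/\varrho^2\right).
\]
By scaling, the second and third derivatives of the added term are bounded by $C_0b/\varrho$ and $C_0b/\varrho^2$, where $C_0\ge2$ is a numerical constant. Choose
\[
b^2:=\min\left\{\frac{\varrho^4}{4C_0^2},\ \frac1{2N\sqrt d}\right\}.
\]
The Hessian of $G_{\theta,l}$ is then $1$-Lipschitz, with spectrum in $[1/2,2]$. Since $b\le\varrho/4$, the minimizer is $\theta+bf_l$. Hence the modified problem is in $\mathcal P_d$ when $\|\theta-f_0\|\le1$.

Run the procedure on $G_\theta$ and on $G_{\theta,l}$ with the same noise and the same internal randomness. Outside the event in \eqref{eq:avoid}, the two outputs coincide. Put $S:=q-\|z-\theta\|^2$. The definition of $\mathrm{err}$, applied to both problems, gives
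\begin{align*}
\PP(S\ge0)&\le\ell+\mathrm{err}+e^{-d},\\
\PP\left(S\ge b^2-2b\ip{z-\theta}{f_l}\right)&\ge\ell-\mathrm{err}-(N+1)e^{-d}.
\end{align*}
As $l\to\infty$, $\ip{z-\theta}{f_l}\to0$ almost surely. By Fatou's lemma, the second bound also holds for $\PP(S\ge b^2)$. Subtracting,
\begin{equation}\label{eq:window}
\PP(0\le S<b^2)\le2\,\mathrm{err}+(N+2)e^{-d}.
\end{equation}

\textbf{This window has a large probability.} Choose a $\mathcal D$-measurable unit vector $w$ in the range of $P_d$ such that $P_d(z-\E[\theta|\mathcal D])$ is a multiple of $w$. The variable $Q:=\|Z\|^2-\ip Zw^2$ has the law $\chi^2_{d-1}$ and is independent of $(\mathcal D,\ip Zw)$. By \eqref{eq:post},
\[
2dNS=T-Q,
\]
where $T$ is a function of $(\mathcal D,\ip Zw)$, and is therefore independent of $Q$.

For each problem in $\mathcal P_d$, the coverage is at least $0.8$. Together with tightness, this gives
\begin{equation}\label{eq:quarter}
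\PP\left(0\le T-Q\le2A\sqrt d\right)\ge0.3\,(1-e^{-d})\ge1/4 .
\end{equation}
For $d\ge3$, the density of $Q$ is bounded by a numerical constant times $d^{-1/2}$. Thus \eqref{eq:quarter} is impossible for small $A$, which proves (iii).

By Chebyshev's inequality, $\PP(|Q-\E Q|>4\sqrt d)\le1/8$. So \eqref{eq:quarter} implies
\[
\PP\left(|T-\E Q|\le(2A+4)\sqrt d\right)\ge1/8 .
\]
By Stirling's formula, the density of $(Q-\E Q)/\sqrt d$ converges locally uniformly to that of $\mathcal N(0,2)$. For $d\ge d_0$, the density of $Q$ is thus at least $c/\sqrt d$ at all points within $(2A+5)\sqrt d$ of $\E Q$. Conditioning on $T$, we get
\[
\PP\left(0\le T-Q<t\sqrt d\right)\ge ct\qquad\text{for all }t\in(0,1].
\]
Take $t=2N\sqrt d\,b^2$ and compare with \eqref{eq:window}:
\[
2\,\mathrm{err}\ge c\min\{1,\ N\sqrt d\,\varrho^4\}-(N+2)e^{-d}.
\]
The first term on the right is at least $c/N$, and the second is at most $2e^{-d_0}/N$. For $d_0$ large enough, the second is at most half of the first. Substituting the two values of $\varrho$ proves (i) and (ii). \qed

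\subsection{Proof of Theorem \ref{theo:median}}

We check the assumptions of Proposition \ref{prop:general}, with $L^2$ in place of $L$ and with $\Theta\le C\sqrt\sigma$. Then $\epsilon^2\le Cn^{1-2\alpha}$, and the theorem follows.

Let $\Gamma:=\E[(I-U\otimes U)/R]$. By \textbf{(M1)} and \textbf{(M2)}, its spectrum lies in $[1/(2L),L]$. By Lemma \ref{lem:norm}(v), $\tn\xi^2\le L^2\sigma$. For $h=m+u$, write $D:=\|X-h\|=\|RU-u\|$. Then $|D-R|\le\|u\|$ and
\begin{equation}\label{eq:medgrad}
\nabla_hg(X,h)=\frac{u-RU}D=-U+\frac uD+\Big(1-\frac RD\Big)U .
\end{equation}

\textbf{The norm of the iterates.} The point $m_{k+1}$ lies either on the segment $[m_k,X_{k+1}]$ or within distance $\gamma_k\le1$ of $X_{k+1}$. By induction $\|u_k\|\le L+1$. It is thus enough to consider $\|u\|\le L+1$, in which case $D\le2L+1=1/(4\lambda)$.

We have $D^2-(R-\ip Uu)^2=\|u\|^2-\ip Uu^2$ and $|R-\ip Uu|\le D$. Using the convexity of $G$, then $\E U=0$, then \textbf{(M2)},
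\[
\ip{\nabla G(h)}u\ge G(h)-G(m)=\E\left[D-R+\ip Uu\right]\ge\E\left[\frac{\|u\|^2-\ip Uu^2}{2D}\right]\ge\lambda\|u\|^2 .
\]
The stochastic gradients have norm $1$, so Lemma \ref{lem:moments} gives $\|u_k\|_{12}\le Ck^{-\alpha/2}$.

\medskip

\textbf{The iterates in a fixed direction.} Fix $w$ with $\E\ip Uw^2=1$, and let $y_k:=\ip{u_k}w$. Then $\|y_1\|_{12}\le L^2$ and
\[
y_{k+1}=y_k-\gamma_kg_{k+1},\qquad g_{k+1}:=\frac{y_k-R\ip Uw}D,
\]
where $R$, $U$ and $D$ refer to $X_{k+1}$ and $h=m_k$. By H\"older's inequality, the conditional $L^{12}$ norm of $g_{k+1}$ is at most $L|y_k|+L^3$. Since $U$ is centered,
\[
\left|\E\left[\frac RD\ip Uw\Big|\F_k\right]\right|=\left|\E\left[\frac{R-D}D\ip Uw\Big|\F_k\right]\right|\le L\|u_k\| .
\]
Consequently
\[
y_k\,\E[g_{k+1}|\F_k]\ge4\lambda y_k^2-L|y_k|\,\|u_k\|\ge\lambda y_k^2-C\|u_k\|^2 .
\]
Lemma \ref{lem:moments}, with $b_k$ a constant multiple of $\|u_k\|$, gives $\|y_k\|_{12}\le Ck^{-\alpha/2}$.

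\medskip

\textbf{The remainders.} By \eqref{eq:medgrad},
\[
\|\ip{e_{k+1}}w\|_6\le L\|y_k\|_6+L^2\|u_k\|_6\le Ck^{-\alpha/2}.
\]
Taking expectations in \eqref{eq:medgrad},
\[
\nabla G(h)-\Gamma u=\E\left[\frac1D-\frac1R\right]u+\E\left[\left(\frac{D-R+\ip Uu}D+\ip Uu\Big(\frac1R-\frac1D\Big)\right)U\right].
\]
We have $|1/D-1/R|\le\|u\|/(RD)$ and $0\le D-R+\ip Uu\le\|u\|^2/(2R)$. The coefficient of $U$ is thus at most $2\|u\|^2/(RD)$ in absolute value. Since $\|1/(RD)\|_2\le L^2$, the Cauchy--Schwarz inequality gives
\[
|\ip{\delta_k}w|\le L^2\|u_k\|\,|y_k|+2L^2\|u_k\|^2,\qquad\text{hence}\qquad\|\ip{\delta_k}w\|_6\le Ck^{-\alpha}.
\]
If instead $\E\ip Uw^2=0$, the same formulas show that $\ip{u_k}w$, $\ip{e_{k+1}}w$ and $\ip{\delta_k}w$ vanish almost surely. By homogeneity, Lemma \ref{lem:norm}(v) applies to $u_1$, $e_{k+1}$ and $\delta_k$. It gives \eqref{eq:Theta} with $\Theta\le C\sqrt\sigma$. \qed

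\appendix

\section{Technical lemmas}

\begin{lem}\label{lem:norm}
The following properties hold for $H$-valued random variables with finite sixth moments.
\begin{itemize}
\item[(i)] If $Y$ and $Z$ are independent, then $\|\ip YZ\|_6\le\tn Y\tn Z$.
\item[(ii)] The map $\tn\cdot$ is a seminorm, and $\tn Y\le\|Y\|_6$.
\item[(iii)] For a deterministic operator $A$, $\tn{AY}\le\|A\|_{op}\tn Y$. For a $\sigma$-algebra $\F$, $\tn{\E[Y|\F]}\le\tn Y$.
\item[(iv)] For martingale differences $d_1,\dots,d_n$, $\tn{\sum_kd_k}^2\le5\sum_k\tn{d_k}^2$.
\item[(v)] If $\|\ip Yw\|_6\le\kappa\ip w{\Sigma'w}^{1/2}$ for all $w\in H$, then $\tn Y\le\kappa\sqrt\sigma$.
\end{itemize}
\end{lem}
\begin{proof}
Primes on random objects denote an independent copy of all of them.

(i) For independent $Y$ and $Z$, we have $\E\ip YZ^6=\ip{\E Y^{\otimes6}}{\E Z^{\otimes6}}$ in the Hilbert space $H^{\otimes6}$. In particular $\tn Y^6=\|\E Y^{\otimes6}\|$. The claim is the Cauchy--Schwarz inequality in that space.

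(ii) Expand $\ip{Y+Z}{Y'+Z'}$ into four terms and apply (i) to each. This gives $\tn{Y+Z}^2\le(\tn Y+\tn Z)^2$. The other claims are immediate.

(iii) The operator $A^{\otimes6}$ has norm $\|A\|_{op}^6$, which gives the first claim. The second holds because $\ip{\E[Y|\F]}{\E[Y'|\F']}$ is the conditional expectation of $\ip Y{Y'}$ given $\F$ and $\F'$.

(iv) Real martingale differences $x_k$ satisfy $\|\sum_kx_k\|_6^2\le5\sum_k\|x_k\|_6^2$ \citep{Rio09}. Apply this first in $k$ and then in $l$, each time adding the other copy to the filtration. With (i), we get
\[
\Big\|\sum_{k,l}\ip{d_k}{d_l'}\Big\|_6^2\le25\sum_{k,l}\|\ip{d_k}{d_l'}\|_6^2\le25\Big(\sum_k\tn{d_k}^2\Big)^2 .
\]

(v) Let $(\mu_i,w_i)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma'$. Conditioning on $Y'$,
\[
\|\ip Y{Y'}\|_6^2\le\kappa^2\Big\|\sum_i\mu_i\ip{Y'}{w_i}^2\Big\|_3\le\kappa^4\sum_i\mu_i^2=\kappa^4\sigma^2.\qedhere
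\]
\end{proof}

The last lemma is a standard moment bound. We include the proof to make clear that its constant does not depend on the dimension.

\begin{lem}\label{lem:moments}
Let the steps satisfy \eqref{eq:steps}. Let $y_{k+1}=y_k-\gamma_kg_{k+1}$ be an adapted recursion in a separable Hilbert space. Suppose that $\|y_1\|_{12}\le M$ and that, for all $k$,
\[
\E[\|g_{k+1}\|^{12}|\F_k]^{1/12}\le M(1+\|y_k\|),\qquad\ip{\E[g_{k+1}|\F_k]}{y_k}\ge\lambda\|y_k\|^2-b_k^2,
\]
where $\|b_k\|_{12}\le Mk^{-\alpha/2}$. Then $\|y_k\|_{12}\le C'k^{-\alpha/2}$, where $C'$ depends only on $\lambda,M,\alpha,c_\gamma$.
\end{lem}
\begin{proof}
The constants below have the same dependence as $C'$. By Taylor's formula,
\[
\|y-\gamma g\|^{12}\le\|y\|^{12}-12\gamma\|y\|^{10}\ip yg+C_1\left(\gamma^2\|y\|^{10}\|g\|^2+\gamma^{12}\|g\|^{12}\right).
\]
Hence $x_k:=\E\|y_k\|^{12}$ satisfies
\[
x_{k+1}\le(1-12\lambda\gamma_k+C_2\gamma_k^2)x_k+C_2\gamma_k\,\E\left[\|y_k\|^{10}(b_k^2+\gamma_k)\right]+C_2\gamma_k^{12}.
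\]
By Young's inequality, the middle term is at most $\lambda\gamma_kx_k+C_3\gamma_k^7$. So there is a rank $k_1$ such that the $x_k$ are bounded by a constant for $k\le k_1$, while for $k\ge k_1$,
\[
x_{k+1}\le(1-4\lambda\gamma_k)x_k+C_4\gamma_k^7,\qquad\frac4k\le\lambda\gamma_k\le\frac14 .
\]
For these $k$ we also have $\gamma_{k+1}^6\ge(1-6/k)\gamma_k^6\ge(1-2\lambda\gamma_k)\gamma_k^6$. Choose $C_5\ge C_4/(2\lambda)$ such that $x_k\le C_5\gamma_k^6$ for $k\le k_1$. By induction, the same bound holds for all $k$.
\end{proof}

\end{document}
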